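# Dimension reduction in functional regression by canonical correlation without the linearity condition

Claude

*Autonomous unpublished manuscript*

Mixed data canonical correlation analysis (MDCANCOR) returns directions inside the effective dimension reduction (EDR) space when the functional predictor satisfies a linearity condition. We ask how much of the EDR space the first $k$ canonical variates retain when that condition is dropped. We fix the joint law of the indices and the response, assume that its conditional expectation operator is compact, and take the worst case over all square integrable predictors. The canonical variates span the indices for every predictor if and only if each index is a mean square limit of conditional means of transformed responses. For a single index, we determine the worst-case loss exactly for every $k$. Over single index models with given bounds on the noise level and on the $(k+1)$th eigenvalue, the canonical variates are exactly minimax among population rules based on the covariance operator and the inverse regression curve. For bounded predictors, under smoothness and density conditions, the penalized spline estimator captures the indices at the rate of penalized functional linear regression. It needs only $O(\log n)$ directions when the conditional densities of the response are uniformly analytic.

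AMS 2000 subject classifications: Primary 62G08, 62H20; secondary 62G20.

Keywords and phrases: Canonical correlation, Effective dimension reduction, Functional regression, Linearity condition, Minimax, Splines.

## 1. INTRODUCTION

Regression on a curve becomes tractable when the curve can be replaced by a few numbers. Let $x$ be a centered random element of $L^2([0,1])$ with $E\|x\|^2<\infty$ and covariance operator $\Gamma$. We consider the model

$$y=f(u_1,\dots,u_K,\varepsilon),\qquad u_j=\langle x,\beta_j\rangle,\tag{1}$$

where $y$ is scalar, $f$ is unknown and $\varepsilon$ is independent of $x$. The $\beta_j$ span the EDR space. We normalize the vector of indices $\mathbf u=(u_1,\dots,u_K)^T$ to have identity covariance.

Sliced inverse regression (SIR) [15] and its functional version [8] estimate this space from the curve $E(x|y)$. Their justification is the following linearity condition.

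(a1) For every $b\in L^2([0,1])$, $E(\langle x,b\rangle|\mathbf u)$ is linear in $\mathbf u$.

The minimax theory of Chen et al. [3] also assumes (a1).

Wang, Lin and Zhang [24], extending Fung et al. [9], proposed MDCANCOR, a penalized canonical correlation analysis of $x$ against splines in $y$. They argued that its directions remain useful when (a1) fails, because they are still the projections best correlated with transformations of $y$. This leaves a quantitative question open. If we keep the first $k$ canonical variates and know nothing about the distribution of $x$ beyond that of the indices, how much of an index can be lost?

Earlier work treats failure of (a1) in several ways. Duan and Li [6] bounded the bias of the first SIR direction, and their bound is informative when the predictor is close to satisfying (a1). Hall and Li [10] showed that approximate linearity is typical in high dimensions, and Li [16] studied the confounding that occurs without it. Other authors reweight the predictor [4] or change the estimator [14, 17]. Tan [21, Proposition 3] gave a special case of the transformation model in which SIR recovers the index for any predictor distribution. The closest idea to ours is that of Lee, Li and Chiaromonte [13]. They allow all nonlinear functions of $x$ and show that inverse regression is then exhaustive under a completeness condition.

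We keep the linear method and allow an arbitrary departure from (a1). The classical theorem says that a condition on the predictor puts the canonical variates inside the span of the indices, for every link. We show that a condition on the link is necessary and sufficient for the reverse inclusion, for every predictor. The sufficiency is a linear counterpart of [13]. Our main contributions are quantitative, and to our knowledge they have no precedent for vector predictors either. Under the compactness assumption (a2) below, they are:

- an exact formula for the worst-case loss when $K=1$ (Theorem 2.2);
- its sharp asymptotic constant for general $K$, given an unbiased transformation of $y$ and two nondegeneracy conditions (Theorem 2.1);
- exact minimaxity among first-moment rules over a class of single index models (Theorem 2.3).

Section 2 contains these population results. Section 3 treats the sample estimator, and Section 4 the choice of $k$. Examples are in Section 5 and concluding remarks in Section 6. All proofs are in the Appendix.

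## 2. MDCANCOR WITHOUT THE LINEARITY CONDITION

### 2.1 Canonical variates and the link operator

For centered random variables, write $(v,w)=E(vw)$ and $\|v\|_2^2=(v,v)$. Let $\mathcal G$ and $\mathcal T$ be the spaces of centered square integrable functions of $\mathbf u$ and of $y$, and let $U=\operatorname{span}(u_1,\dots,u_K)$. Put $Av=E(v|y)$. The restriction $A:\mathcal G\to\mathcal T$ has adjoint $A^*T=E(T|\mathbf u)$. We call

$$S=A^*A,\qquad Sg=E\{E(g|y)|\mathbf u\},$$

the *link operator*. It is the operator of alternating conditional expectations [2], and it depends only on the law of $(\mathbf u,y)$. We assume throughout that

(a2) $S$ is compact on $\mathcal G$.

This holds, for instance, when $(\mathbf u,y)$ has a square integrable density relative to the product of its marginals. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the positive eigenvalues of $S$, followed by zeros if there are finitely many. Let $\Lambda=\operatorname{cov}\{E(\mathbf u|y)\}$.

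As in [11], let $H_x$ be the mean square closure of $\{\langle x,b\rangle:b\in L^2([0,1])\}$. With no penalty and all transformations of $y$ allowed, MDCANCOR diagonalizes the operator $M$ on $H_x$ defined by $(Mv,w)=(Av,Aw)$.

Let $Cv=E(v|\mathbf u)$. Since $x$ and $y$ are independent given $\mathbf u$, we have $Av=ACv$ on $H_x$. Hence $M=C^*SC$ is compact, and its ordered eigenvalues, the squared canonical correlations, satisfy

$$\lambda_j\le\sigma_j.\tag{2}$$

The *canonical variates* $v_1,v_2,\dots$ are orthonormal eigenvectors for the positive $\lambda_j$. Let $\mathcal V_k$ be the span of the first $k$ of them, or of all of them if there are fewer. Under (a1), $\mathcal V_k\subset U$ and $\lambda_{K+1}=0$. Without (a1), $M$ can have infinite rank even when $K=1$.

**Definition.** Let $u=\mathbf c^T\mathbf u$ with $|\mathbf c|=1$, and let $k\ge1$. The *loss* is

$$\ell_k(u)=\min_{v\in\mathcal V_k}E(u-v)^2.$$

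A *design* is any instance of model (1) with the given law of $(\mathbf u,y)$. The *worst-case loss* $\delta_k(u)$ is the supremum of $\ell_k(u)$ over all designs and, when eigenvalues are tied, all choices of canonical variates.

Thus $1-\ell_k(u)$ is the squared multiple correlation of $u$ with the retained variates.

### 2.2 The worst-case loss

Call $T\in\mathcal T$ *unbiased* for $u$ if $E(T|\mathbf u)=u$. Let $\tau^2(u)$ be the minimum of $E(T-u)^2$ over unbiased $T$, with $\tau(u)=\infty$ if there is none. In the transformation model $h(y)=u+\varepsilon$ of [23], we have $\tau^2(u)\le\operatorname{var}(\varepsilon)$.

**Theorem 2.1.** *Assume (a2).*

*(i) As $k\to\infty$, $\delta_k(u)$ decreases to*

$$\delta_\infty(u)=\inf_{T\in\mathcal T}E\{u-E(T|\mathbf u)\}^2.$$

*The closed span of all canonical variates contains $u$ in every design if and only if $\delta_\infty(u)=0$.*

*(ii) If $\tau(u)<\infty$, then in every design*

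$$(1-\lambda_{k+1})\,\ell_k(u)\le\tau^2(u)\,\lambda_{k+1}.\tag{3}$$

*(iii) If $\tau(u)<\infty$, $\Lambda$ is nonsingular and $S$ has infinite rank, then*

$$\lim_{k\to\infty}\frac{\delta_k(u)}{\sigma_{k+1}}=1+\tau^2(u)-\mathbf c^T\Lambda^{-1}\mathbf c.\tag{4}$$

For one index we can evaluate $\delta_k$ for each $k$. Let $K=1$, $u=u_1$ and $\eta=(Su,u)=\operatorname{var}\{E(u|y)\}$. Let $\mu$ be the spectral measure of $S$ at $u$: it gives each eigenvalue, including zero, the squared norm of the projection of $u$ on that eigenspace. Let $t_0$ be the minimum of $(Sg,g)$ over unit vectors in $\operatorname{span}(u,Su)$. Define

$$\Phi(t)=\max\big\{(u,g)^2:\ g\in\mathcal G,\ \|g\|_2\le1,\ (Sg,g)\le t,\ (Sg,u)=(Sg,g)(g,u)\big\}.\tag{5}$$

By (a2), the constraint set is weakly compact, so the maximum exists.

**Theorem 2.2.** *Assume (a2) and $K=1$. Then, for every $k\ge1$,*

$$\delta_k(u)=\Phi(\sigma_{k+1}).$$

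*We have $\Phi(t)=1$ for $t\ge\eta$. For $0<t<\eta$,*

$$\Phi(t)\le\inf_{a\ge0,\ 0\le\theta\le1}\int\frac{\{1-a(\lambda-t)\}^2}{\theta+(1-\theta)\lambda/t}\,d\mu(\lambda),\tag{6}$$

*where $0/0=0$. Equality holds in (6) if also $t\le t_0$.*

**Corollary 2.1.** *Assume (a2), $K=1$ and $\sigma_{k+1}>0$. Then $u\in\mathcal V_k$ in every design if and only if $Su=\eta u$ and $\eta>\sigma_{k+1}$.*

**Remark.** For $k=1$, the condition of the corollary says that $u$ is, up to scale, the only function in $\mathcal G$ that attains the maximal correlation with $y$. Also, when $K=1$, the proof of (4) shows that its right side equals $E\{T_u-E(u|y)/\eta\}^2$, where $T_u$ is the unbiased transformation of least variance. The cost of dropping (a1) is therefore set by the distance between the best unbiased estimator of the index and its rescaled Bayes estimator.

### 2.3 Optimality among first-moment rules

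A *first-moment rule* takes as input $\Gamma$, the law of $y$ and the curve $E(x|y)$. It returns a subspace of dimension at most $k$ in the completion of $L^2([0,1])$ under $\langle\Gamma\cdot,\cdot\rangle$, which we identify with $H_x$. Its loss is the squared distance from $u$ to that subspace. The population versions of MDCANCOR, functional SIR, principal components and partial least squares are such rules.

**Theorem 2.3.** *Fix $k\ge1$, $0<s<1$ and $\tau_0>0$. Consider all models (1) with $K=1$ that satisfy (a2), $\sigma_{k+1}\le s$ and $\tau(u)\le\tau_0$. The minimax loss of first-moment rules over this class is*

$$\min\Big\{1,\ \frac{\tau_0^2\,s}{1-s}\Big\},$$

*and $\mathcal V_k$ attains it.*

**Remark.** The ordering by canonical correlation matters. The version of functional SIR analyzed in [3] applies $\Gamma^{-1}$ to the leading eigenfunctions of $\Gamma_e=\operatorname{cov}\{E(x|y)\}$. Suppose $K=1$ and $S$ has infinite rank. Choose orthonormal $g_1,\dots,g_k\in(\ker S)^\perp$ orthogonal to $u$ and $Su$. Set $x=u\phi_0+D\sum_jg_j\phi_j$, where the $\phi_j$ are orthonormal functions. Both $\Gamma$ and $\Gamma_e$ are block diagonal, and for large $D$ this rule returns $\operatorname{span}(g_1,\dots,g_k)$. Its worst-case loss is thus 1 for every $k$.

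## 3. ASYMPTOTIC PROPERTIES

Let $(x_i,y_i)$, $i\le n$, be a random sample with fully observed curves. Let $W^m$ be the Sobolev space of order $m\ge1$, and put

$$Q_\alpha(b,b')=\langle\Gamma b,b'\rangle+\alpha\langle b^{(m)},b'^{(m)}\rangle.$$

Define $\hat Q_\alpha$ in the same way from the sample covariance operator, and write $\operatorname{cov}_n$ and $\operatorname{var}_n$ for sample moments. The directions $\hat\beta_j$ of [24] successively maximize

$$\frac{\operatorname{cov}_n^2(\langle x,b\rangle,T(y))}{\hat Q_\alpha(b,b)\operatorname{var}_nT(y)}\tag{7}$$

under $\hat Q_\alpha$-orthogonality. Here $b\in W^m$, and $T$ is a spline of fixed order $l$ with $\chi_n$ internal knots.

Denote the maxima by $\hat\lambda_j$. Let $\hat\ell_k(u)$ be the loss, for a new observation $x$, of $\operatorname{span}\{\langle x,\hat\beta_j\rangle:j\le k,\ \hat\lambda_j>0\}$. The effective dimension is

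$$N(\alpha)=E\sup\{\langle x,b\rangle^2:Q_\alpha(b,b)\le1\}.$$

We use the following assumptions.

(a3) Each $\beta_j\in W^m$, and $Q_1(b,b)\ge c_0\|b\|^2$ on $W^m$ for some $c_0>0$.

(a4) $y$ takes values in $[0,1]$, with a density bounded away from 0 and infinity. The knots are equally spaced, $\chi_n\to\infty$, $\chi_n^2/n\to0$ and $\alpha\to0$.

(a5) $E\|x\|^4<\infty$ and $\sqrt n\,\alpha\to\infty$.

(a6) $\|x\|$ and the conditional density of $y$ given $\mathbf u$ are bounded, $n\alpha/\log n\to\infty$, and $\chi_n^3=O(n^2\alpha^2)$.

(a7) Each $u_j$ has an unbiased transformation that is Hölder smooth of order $r$ on $[0,1]$, where $0<r\le l$.

**Theorem 3.1.** *Assume (a2)–(a5).*

*(i) If $k_n\to\infty$ in probability, then $\hat\ell_{k_n}(u)\le\delta_\infty(u)+o_p(1)$.*

*(ii) If $K=1$ and $k$ is fixed, then $\hat\ell_k(u)\le\delta_k(u)+o_p(1)$.*

**Theorem 3.2.** *Assume (a2)–(a4), (a6) and (a7). Put $\rho_n=\alpha+N(\alpha)/n+\chi_n^{-2r}$. Then, uniformly in $k$,*

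$$\hat\ell_k(u)=O_p(\lambda_{k+1}+\rho_n)=O_p(\sigma_{k+1}+\rho_n).$$

*Moreover, $N(\alpha)=O(\alpha^{-1/(2m+1)})$. If $r\ge3(2m+1)/4$, the choices $\alpha\asymp n^{-(2m+1)/(2m+2)}$ and $\chi_n\asymp n^{1/(3m+3)}$ give $\rho_n=O(n^{-(2m+1)/(2m+2)})$.*

**Remark.** The quantity $\alpha+N(\alpha)/n$ is the usual error bound for penalized least squares in the functional linear model; compare [5]. Neither theorem assumes (a1) or an eigenvalue gap. The population canonical variates need not have the form $\langle x,b\rangle$, and among the directions only the true $\beta_j$ must be smooth. As for the bounded range in (a4), a strictly monotone transformation of $y$ leaves $S$ unchanged.

## 4. ESTIMATING THE NUMBER OF DIRECTIONS

Without (a1), the number of nonzero canonical correlations may be infinite. Inequality (3) suggests keeping those above a threshold:

$$\hat k=\#\{j:\hat\lambda_j>t_n\}.$$

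**Theorem 4.1.** *Under the assumptions of Theorem 3.2, let $t_n\to0$ and $t_n/\rho_n\to\infty$. Then $\hat\ell_{\hat k}(u)=O_p(t_n)$, and the following hold with probability tending to one.*

*(i) $\hat k\le\#\{j:\lambda_j>t_n/16\}$.*

*(ii) If (a1) holds, then $\hat k=K$.*

*(iii) If the conditional densities of $y$ given $\mathbf u$ extend to uniformly bounded analytic functions on a fixed complex neighborhood of $[0,1]$, then $\hat k\le c_1\log n$. The constant $c_1$ depends only on the law of $(\mathbf u,y)$.*

## 5. EXAMPLES

**Example 5.1.** Let $h(y)=F(\mathbf u)+\varepsilon$ with $h$ injective. Suppose that (a2) holds and that the characteristic function of $\varepsilon$ is nonzero on a dense set. We use the Fourier argument of [13, Proposition 1]. Since

$$E(ge^{i\omega h(y)})=E(ge^{i\omega F(\mathbf u)})\,E(e^{i\omega\varepsilon}),$$

we have $Sg=0$ exactly when $E\{g|F(\mathbf u)\}=0$. Therefore

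$$\delta_\infty(u)=E\operatorname{var}\{u|F(\mathbf u)\}.$$

For $K=1$ and injective $F$, the canonical variates span the index in every design. If an index is not a function of the scalar $F(\mathbf u)$, as is usual when $K\ge2$, some design loses a fixed part of it for all $k$. Several indices can still be recovered under other links. For example, if $Ey^4<\infty$ and the centered versions of $E(y|\mathbf u)$ and $E(y^2|\mathbf u)$ span $U$, then $\delta_\infty=0$ on $U$.

**Example 5.2.** Let $(Z,Z')$ be standard bivariate normal with correlation $1/\sqrt2$, and let $y$ be a strictly increasing function of $Z'$. If $u$ is an injective function of $Z$, the eigenfunctions of $S$ are the Hermite polynomials in $Z$, and $\sigma_j=2^{-j}$ [12].

For $u=Z$, Corollary 2.1 shows that the first canonical variate is $\pm u$ in every design. Now let $u$ be the standardized lognormal variable $e^Z$. Then $\mu(\{2^{-j}\})=1/\{j!(e-1)\}$ for $j\ge1$, so $1+\tau^2(u)=\int\lambda^{-1}d\mu=1+e$ and $1/\eta=1+\sqrt e$. No finite $k$ gives zero loss in all designs, but

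$$\delta_k(u)\sim(e-\sqrt e)\,2^{-(k+1)}.$$

Here $t_0\approx0.174$, so (6) gives $\delta_k(u)$ exactly for every $k\ge2$.

## 6. CONCLUSION

When each index has an unbiased transformation and (a2) holds, failure of the linearity condition can be paid for with additional canonical variates. The number needed is bounded through the law of the indices and the response alone. This gives a precise form to the suggestion of [24] that MDCANCOR remains useful without (a1), and Example 5.1 shows where the suggestion fails.

The guarantee is one of approximate containment. The retained space may have dimension larger than $K$, and locating the indices inside it is a separate, finite-dimensional problem. We have not obtained an exact formula for $\delta_k$ at fixed $k$ when $K\ge2$.

## APPENDIX A. PROOF OF THEOREMS

### A.1 Proof of Theorem 2.1

We first construct unfavorable designs. The dimension count below is the standard argument for extending a nonnegative subspace of an indefinite form.

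**Lemma A.1.** *Let $0\le t\le\min\{\sigma_{k+1},\lambda_{\min}(\Lambda)\}$. Let $g\in\mathcal G$ satisfy $\|g\|_2\le1$, $(Sg,g)=t$ and $(S-t)g\perp U$. Then $\delta_k(u)\ge(u,g)^2$. If $t=0$, one design gives this bound for all $k$.*

*Proof.* Let $\xi$ be standard normal and independent of $(\mathbf u,\varepsilon)$. Put $v=g+(1-\|g\|_2^2)^{1/2}\xi$, so that $\|v\|_2=1$. On $\mathcal G\oplus\mathbb R\xi$ define

$$q(w,w')=(Aw,Aw')-t(w,w').$$

Then $q(v,v)=0$, $q(v,U)=0$ and $q\ge0$ on $U$. Hence $q\ge0$ on $\mathcal F=U+\mathbb Rv$.

If $t=0$, set $H=\mathcal F$. If $t>0$, let $\mathcal E$ be spanned by the first $k+1$ eigenfunctions of $S$, so that $q\ge0$ on $\mathcal E$. Set

$$\mathcal E'=\{w\in\mathcal E:q(w,\mathcal F)=0\},\qquad H=\mathcal F+\mathcal E'.$$

Then $q\ge0$ on $H$. Any $w'\in\mathcal F\cap\mathcal E'$ has $q(w',w')=0$, so $q(w',\mathcal E)=0$ by the Cauchy–Schwarz inequality on $\mathcal E$. The map $w\mapsto q(w,\cdot)|_{\mathcal F}$ on $\mathcal E$ therefore has rank at most $\dim\mathcal F-\dim(\mathcal F\cap\mathcal E')$. Its kernel is $\mathcal E'$, and it follows that

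$$\dim H=\dim\mathcal E'+\dim\mathcal F-\dim(\mathcal F\cap\mathcal E')\ge k+1.$$

Extend $u_1,\dots,u_K$ to an orthonormal basis $w_1,\dots,w_d$ of $H$. Put $x=\sum_jw_j\phi_j$ and $\beta_j=\phi_j$ for $j\le K$, with orthonormal functions $\phi_j$. This is a design with $H_x=H$, and $q$ is the form of $M-t$. Since $q\ge0$ and $q(v,v)=0$, the vector $v$ is an eigenvector for the smallest eigenvalue $t$ of $M$.

If $t=0$, then $v\perp\mathcal V_k$ for all $k$. If $t>0$, we list $v$ last, and again $v\perp\mathcal V_k$. Thus $\ell_k(u)\ge(u,v)^2=(u,g)^2$. □

Now take any design. Write $\ell=\ell_k(u)$, and let $\tilde u$ be the residual of $u$ after projection on $\mathcal V_k$. The operator $M$ leaves $\mathcal V_k^\perp$ invariant and has norm $\lambda_{k+1}$ there. Hence

$$(\tilde u,u)=\|\tilde u\|_2^2=\ell,\qquad(A\tilde u,Au)=\|A\tilde u\|_2^2\le\lambda_{k+1}\ell,\qquad\|M\tilde u\|_2\le\lambda_{k+1}\sqrt\ell.\tag{8}$$

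Also $(v,A^*T)=(Av,T)$ for $v\in H_x$ and $T\in\mathcal T$, because $E(T|x)=A^*T$.

*(i)* We have $\ell=(\tilde u,u-A^*T)+(A\tilde u,T)$, which gives

$$\sqrt\ell\le\|u-A^*T\|_2+\sigma_{k+1}^{1/2}\|T\|_2.$$

This is the source condition argument of inverse problems [7]. It shows that the nonincreasing sequence $\delta_k(u)$ has limit at most $\delta_\infty(u)$.

Since $\ker S=(\operatorname{ran}A^*)^\perp$, the projection of $u$ on $\ker S$ has squared norm $\delta_\infty(u)$. If this projection is nonzero, apply Lemma A.1 to its normalization, with $t=0$. We obtain one design with $\ell_k(u)\ge\delta_\infty(u)$ for all $k$. Both assertions follow.

*(ii)* Let $T_u$ be the unbiased transformation of least norm, so that $\|T_u\|_2^2=1+\tau^2(u)$. Then $(u,v)=(T_u,Av)$ for $v\in H_x$. In particular $u\perp\ker M$, so $\sum_j(u,v_j)^2=1$ and $\ell=\sum_{j>k}(u,v_j)^2$. The variables $Av_j/\sqrt{\lambda_j}$ are orthonormal, and Bessel's inequality gives

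$$\sum_j(u,v_j)^2(\lambda_j^{-1}-1)\le\tau^2(u).$$

Every term is nonnegative. Keeping those with $j>k$ gives (3).

*(iii)* Put $w=\mathbf c^T\Lambda^{-1}\mathbf u$ and $R=T_u-Aw$. For $w'\in U$, we have $(Aw,Aw')=(u,w')=(T_u,Aw')$. Thus $R\perp AU$, and

$$\|R\|_2^2=1+\tau^2(u)-\mathbf c^T\Lambda^{-1}\mathbf c.$$

Since $\ell=(A\tilde u,R)+(M\tilde u,w)$, (2) and (8) yield

$$\sqrt\ell\le\sigma_{k+1}^{1/2}\|R\|_2+\sigma_{k+1}\|w\|_2.$$

This proves the upper bound in (4).

For the lower bound, let $g_0\in\mathcal G$ satisfy $Ag_0\ne0$ and $Ag_0\perp AU$. For small $t>0$, define

$$g_t=g_0+t\,\mathbf u^T(\Lambda-tI)^{-1}E(\mathbf ug_0).$$

Then $(S-t)g_t\perp U$, and $g_t\to g_0$ as $t\to0$. For all sufficiently small $t\in(0,\sigma_{k+1}]$, Lemma A.1 applies to $\sqrt t\,g_t/\|Ag_t\|_2$ and gives

$$\delta_k(u)\ge t\,(u,g_t)^2/\|Ag_t\|_2^2.\tag{9}$$

Take $t=\sigma_{k+1}\to0$, and note that $(u,g_0)=(T_u,Ag_0)=(R,Ag_0)$. We get

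$$\liminf_k\delta_k(u)/\sigma_{k+1}\ge(R,Ag_0)^2/\|Ag_0\|_2^2.$$

We may assume $R\neq0$. By minimality, $T_u$ lies in the closure of $A\mathcal G$, and so does $R$. Since $R\perp AU$, we can choose $Ag_0\perp AU$ arbitrarily close to $R$. This proves (4). □

### A.2 Proof of Theorem 2.2 and Corollary 2.1

*(i) The variational formula.* In any design with $\ell>0$, put $g=C\tilde u/\sqrt\ell$. By (2) and (8),

$$\|g\|_2\le1,\qquad(u,g)=\sqrt\ell,\qquad(Sg,g)\le\sigma_{k+1},\qquad(Sg,u)=(Sg,g)\sqrt\ell.$$

Hence $\delta_k(u)\le\Phi(\sigma_{k+1})$.

If $t\ge\eta$, then $g=u$ is feasible in (5), so $\Phi(t)=1$. If $\sigma_{k+1}\ge\eta$, Lemma A.1 with $g=u$ and $t=\eta$ gives $\delta_k(u)=1$. If $\sigma_{k+1}<\eta$, apply the lemma to a maximizer $g$ for $\Phi(\sigma_{k+1})$, with $t=(Sg,g)$. In both cases $\delta_k(u)\ge\Phi(\sigma_{k+1})$.

*(ii) The inequality (6).* Write $f_1(\lambda)=1-a(\lambda-t)$ and $f_2(\lambda)=\theta+(1-\theta)\lambda/t$. For $g$ feasible in (5),

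$$(f_1(S)u,g)=[1+a\{t-(Sg,g)\}](u,g),\qquad(f_2(S)g,g)\le1.$$

The bracket is at least 1. The Cauchy–Schwarz inequality gives $(u,g)^2\le\int f_1^2/f_2\,d\mu$.

*(iii) Equality.* If $Su=\eta u$, the choice $a=1/(\eta-t)$ shows that both sides of (6) vanish. Suppose instead that $Su\ne\eta u$ and $t\le t_0$. Maximize $(u,g)$ subject to the convex constraints

$$\|g\|_2^2\le1,\qquad(Sg,g)\le t,\qquad((S-t)u,g)=0.$$

A maximizer $g$ exists by weak compactness, and the point 0 satisfies Slater's condition. So there are multipliers $\nu_1,\nu_2\ge0$ and $a\in\mathbb R$, satisfying complementary slackness, such that

$$u-a(S-t)u=\nu_1g+\nu_2Sg/t.\tag{10}$$

The left side is nonzero because $u$ is not an eigenfunction. Hence $\nu=\nu_1+\nu_2>0$. Pairing (10) with $g$ gives $(u,g)=\nu$. Pairing it with $u$ gives $1-a(\eta-t)=\nu^2\le1$, so $a\ge0$.

If $\nu_2>0$, then $(Sg,g)=t$. If $\nu_2=0$, then $g$ is a unit vector in $\operatorname{span}(u,Su)$, so $(Sg,g)\ge t_0\ge t$, and again $(Sg,g)=t$. Thus $g$ is feasible in (5), and $\Phi(t)\ge\nu^2$.

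With $\theta=\nu_1/\nu$, equation (10) reads $f_1(S)u=\nu f_2(S)g$. Therefore

$$\int f_1^2/f_2\,d\mu=\nu^2(f_2(S)g,g)=\nu^2,$$

which proves equality in (6).

*(iv) The corollary.* Suppose $Su=\eta u$. The last constraint in (5) becomes $\{\eta-(Sg,g)\}(u,g)=0$. So $\delta_k(u)=0$ if $\eta>\sigma_{k+1}$, and otherwise $\delta_k(u)=1$ by step (i).

Suppose $Su\ne\eta u$. Then $\eta>0$, and $g_0=u-\eta Su/\|Su\|_2^2$ satisfies $(Ag_0,Au)=0$ and $(u,g_0)>0$. If $Ag_0=0$, then $\delta_k(u)\ge\delta_\infty(u)>0$. Otherwise (9), whose derivation did not use $\tau(u)<\infty$, gives $\delta_k(u)>0$. □

### A.3 Proof of Theorem 2.3

The upper bound follows from (2) and (3). For the lower bound, we construct models with identical inputs and different indices, and then use a Kolmogorov width argument [19].

Put $d=k+1$, and give a set of $d+1$ real numbers the uniform law. Let $\psi=(\psi_1,\dots,\psi_d)^T$ be an orthonormal basis of the centered functions on this set, with $\psi_1$ a standardized indicator. Choose $\gamma\in(0,1)$ with $\gamma^2(1+\tau_0^2)>1$, and let $D=\gamma\operatorname{diag}(1,\sqrt s,\dots,\sqrt s)$. Then

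$$\begin{aligned}1+\psi(z)^TD\psi(y)={}&(1-\gamma)+\gamma(1-\sqrt s)\{1+\psi_1(z)\psi_1(y)\}\\&+\gamma\sqrt s\,\{1+\psi(z)^T\psi(y)\}.\end{aligned}$$

Both expressions in braces are kernels of conditional expectations, so they are nonnegative. The left side is therefore at least $1-\gamma$.

For a unit vector $\mathbf w\in\mathbb R^d$, put $L=\mathbf w\mathbf w^T+\kappa(I-\mathbf w\mathbf w^T)$. Fix $\kappa\in(\gamma,1)$ so close to 1 that

$$1+\psi(z)^TL^{-1}D\psi(y)>0$$

for all $\mathbf w$, $z$ and $y$. Let $(z,y)$ have this density relative to the product of the uniform laws. Both marginals are uniform. With an independent $\xi\sim N(0,I_d)$, define

$$X=L\psi(z)+\sqrt{1-\kappa^2}\,(I-\mathbf w\mathbf w^T)\xi,\qquad x=\sum_jX_j\phi_j.$$

Then $\operatorname{cov}(X)=I$ and $E(X|y)=D\psi(y)$ for every $\mathbf w$. A first-moment rule therefore returns the same proper subspace $\mathcal W\subset\mathbb R^d$ for every $\mathbf w$.

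For $\mathbf w$ outside finitely many hyperplanes, $u=\mathbf w^TX=\mathbf w^T\psi(z)$ determines $z$. Model (1) then holds with the single index $u$. The $\sigma_j$ are the squared singular values of $L^{-1}D$, so $\sigma_{k+1}\le\gamma^2s/\kappa^2\le s$. The transformation $T=\mathbf w^TD^{-1}\psi(y)$ is unbiased, and

$$ET^2=\gamma^{-2}\{w_1^2+(1-w_1^2)/s\}.$$

The model thus belongs to the class whenever $\mathbf w$ is within angle $\vartheta$ of the first coordinate vector, where $\vartheta\in(0,\pi/2]$ is given by

$$\sin^2\vartheta=\min\Big\{1,\ \frac{\{\gamma^2(1+\tau_0^2)-1\}s}{1-s}\Big\}.$$

Take a unit vector $\mathbf n\perp\mathcal W$ with $n_1\ge0$. The spherical cap just described contains a point within angle $\pi/2-\vartheta$ of $\mathbf n$. Admissible $\mathbf w$ are dense in the cap, and the loss at $\mathbf w$ is at least $(\mathbf w^T\mathbf n)^2$. So the supremum of the loss is at least $\sin^2\vartheta$. Let $\gamma\uparrow1$. □

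### A.4 Proof of Theorem 3.1

Take $\alpha\le1$. By (a3), $W^m$ is a Hilbert space under $Q_\alpha$, with norm $\|\cdot\|_\alpha$. Define $z$ in this space by $Q_\alpha(z,b)=\langle x,b\rangle$, and put $\Sigma=E(z\otimes z)$. Then

$$\|z\|_\alpha^2\le\|x\|^2/(c_0\alpha),\qquad\|\Sigma\|\le1,\qquad\operatorname{tr}\Sigma=N(\alpha).$$

Let $\pi(y)\in\mathbb R^p$, with $p=\chi_n+l-1$, be an orthonormal basis of the centered splines in $\mathcal T$. Let $\Pi$ be the projection on their span. By (a4) and equivalence of norms for polynomials on one knot interval, $\sup_y|\pi(y)|^2=O(p)$. Also $\Pi\to I$ strongly on $\mathcal T$.

Put $Bb=E\{\pi(y)\langle x,b\rangle\}$. Let $\hat\Sigma$, $\hat G$ and $\hat B$ be the centered sample versions of $\Sigma$, $\operatorname{cov}(\pi)=I$ and $B$. Then $\hat Q_\alpha(b,b')=Q_\alpha((I+\hat\Sigma-\Sigma)b,b')$. Set

$$\Delta_n=\max(\|\hat\Sigma-\Sigma\|,\|\hat G-I\|).$$

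When $\Delta_n\le1/2$, maximizing (7) over $T$ shows that $(\hat\lambda_j,\hat\beta_j)$ are the eigenpairs, relative to $\hat Q_\alpha$, of the form

$$\hat M(b,b')=(\hat Bb)^T\hat G^{-1}\hat Bb'.$$

Write $u=\langle x,\beta\rangle$ with $\beta=\sum_jc_j\beta_j$. Let $\tilde\beta$ be the residual of $\beta$ after $\hat Q_\alpha$-projection on the retained directions, and let $\hat L=\hat Q_\alpha(\tilde\beta,\tilde\beta)$. As in (8),

$$\hat Q_\alpha(\tilde\beta,\beta)=\hat L,\qquad\hat M(\tilde\beta,\beta)=\hat M(\tilde\beta,\tilde\beta)\le\hat\lambda_{k+1}\hat L.\tag{11}$$

**Lemma A.2.** *Let $T$ be a centered spline, and put $e=T-A^*T$ and $d=A^*T-u$. If $\Delta_n\le1/2$, then for all $k\geq0$ we have $\hat\ell_k(u)\le\hat L/(1-\Delta_n)$, and*

$$\hat\lambda_{k+1}^{1/2}\le(\lambda_{k+1}^{1/2}+\|\hat B-B\|)/(1-\Delta_n),\tag{12}$$

$$\hat L^{1/2}\le\sqrt\alpha\,\|\beta^{(m)}\|+(\hat\lambda_{k+1}\operatorname{var}_nT)^{1/2}+(\operatorname{var}_nd)^{1/2}+\sqrt2\,\|\operatorname{cov}_n(z,e)\|_\alpha.\tag{13}$$

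*Proof.* The first claim follows from $\hat\ell_k(u)\le\langle\Gamma\tilde\beta,\tilde\beta\rangle\le\|\tilde\beta\|_\alpha^2$.

The vector $Bb$ lists the coordinates of $\Pi A\langle x,b\rangle$, and $b\mapsto\langle x,b\rangle$ is a contraction into $H_x$. So the $j$th singular value of $B$ is at most $\lambda_j^{1/2}$. The min-max principle gives (12).

Finally, $u=T-d-e$, so (11) gives

$$\hat L=\alpha\langle\tilde\beta^{(m)},\beta^{(m)}\rangle+\operatorname{cov}_n(\langle x,\tilde\beta\rangle,T-d-e).$$

Apply the Cauchy–Schwarz inequality to each of the four terms. For the term with $T$, use $\operatorname{cov}_n^2(\langle x,\tilde\beta\rangle,T)\le\hat M(\tilde\beta,\tilde\beta)\operatorname{var}_nT$. For the term with $e$, use $\|\tilde\beta\|_\alpha^2\le2\hat L$. This proves (13). □

Since $E(e|x)=0$ and $Ez=0$, a second moment bound gives, for nonrandom splines $T$,

$$\|\operatorname{cov}_n(z,e)\|_\alpha^2=O_p\{\sup|T|^2N(\alpha)/n\}.\tag{14}$$

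Under (a4) and (a5), second moment bounds in Hilbert–Schmidt norm give

$$\Delta_n^2+\|\hat B-B\|^2=O_p\Big(\frac1{n\alpha^2}+\frac{p^2}n+\frac p{n\alpha}\Big)=o_p(1).$$

*(i)* Fix $T_0\in\mathcal T$ and take $T=\Pi T_0$. Then $\sup|T|^2=O(p)$, so (14) is $o_p(1)$. Since $T\to T_0$ in mean square, the law of large numbers and Markov's inequality give $\operatorname{var}_nT\to\|T_0\|_2^2$ and $\operatorname{var}_nd\to\|A^*T_0-u\|_2^2$ in probability. For fixed $k$, Lemma A.2 yields

$$\hat\ell_k(u)^{1/2}\le\|u-A^*T_0\|_2+\sigma_{k+1}^{1/2}\|T_0\|_2+o_p(1).$$

Choose $T_0$ near the infimum defining $\delta_\infty(u)$, and then $k$ large. The claim follows because $\hat\ell_k(u)$ is nonincreasing in $k$.

*(ii)* We need only consider $\hat L>0$. Put $\hat b=\tilde\beta/\hat L^{1/2}$ and $\hat g=C\langle x,\hat b\rangle$, with the data held fixed. Both $\|\hat b\|_\alpha$ and $\|\beta\|_\alpha$ are $1+o_p(1)$. Hence $\|\hat g\|_2\le1+o_p(1)$, and (11) gives $(u,\hat g)=\hat L^{1/2}+o_p(1)$.

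By compactness, $\|(I-\Pi)A|_{\mathcal G}\|\to0$. With $\hat t=\hat M(\hat b,\hat b)$, relations (2), (11) and (12) then give

$$(S\hat g,\hat g)=\hat t+o_p(1),\qquad(S\hat g,u)=\hat t\hat L^{1/2}+o_p(1),\qquad\hat t\le\sigma_{k+1}+o_p(1).$$

So $\hat g$ satisfies the constraints in (5), at $t=\sigma_{k+1}$, up to $o_p(1)$.

If these constraints are relaxed by an amount tending to zero, the maximum tends to $\Phi(\sigma_{k+1})$. Indeed, the maximizers have weakly convergent subsequences, and each limit is feasible because $S$ is compact. Therefore $\hat L\le\Phi(\sigma_{k+1})+o_p(1)$. Lemma A.2 and Theorem 2.2 complete the proof. □

### A.5 Proof of Theorems 3.2 and 4.1

We use two concentration inequalities.

First, let $X_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le D$ and $\sum_iEX_i^2\preceq V$. For $t\ge\|V\|^{1/2}+D/3$,

$$P\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le14\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Dt/3}\Big).\tag{15}$$

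See [22, Theorem 7.7.1] and [18, Theorem 3.1 and Section 3.2].

Second, let $Y_i$ be independent copies of a centered Hilbert space variable $Y$ with $\|Y\|\le D$ and $\sup_{\|b\|\le1}E\langle Y,b\rangle^2\le\omega$. Bousquet's inequality [1] implies that, with probability at least $1-e^{-t}$,

$$\|\bar Y\|\le2(E\|Y\|^2/n)^{1/2}+(2\omega t/n)^{1/2}+4Dt/(3n).\tag{16}$$

*(i) The covariance operators.* Apply (15) to $X_i=(z_i\otimes z_i-\Sigma)/n$. By (a6) we may take $D\asymp1/(n\alpha)$ and $V=D\Sigma$. Since $\|\Sigma\|\ge\|\beta\|_\alpha^{-2}$, we have $\operatorname{tr}V/\|V\|=O(1/\alpha)$. At $t=1/4$, the bound tends to zero because $n\alpha/\log n\to\infty$. Also $\|\bar z\|_\alpha^2=O_p\{N(\alpha)/n\}=o_p(1)$ and $\|\hat G-I\|^2=O_p(p^2/n)=o_p(1)$. Hence $P(\Delta_n\le1/2)\to1$.

*(ii) The cross-covariance.* By (a4) and (a6), the ratio of the conditional to the marginal density of $y$ is at most a constant $\omega$. Thus $E\{(\mathbf a^T\pi)^2|x\}\le\omega$ for every unit vector $\mathbf a\in\mathbb R^p$. The centered version $Y$ of $(\mathbf a^T\pi)z$ therefore satisfies the conditions of (16), with $E\|Y\|_\alpha^2\le\omega N(\alpha)$ and $D=O(\sqrt{p/\alpha})$.

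Apply (16) with $t=2p$ to each point of a $1/2$-net of the unit sphere with at most $5^p$ points. The total failure probability is at most $(5e^{-2})^p\to0$. The centering term satisfies $|\bar\pi|^2\|\bar z\|_\alpha^2=o_p\{N(\alpha)/n\}$. Hence

$$\|\hat B-B\|^2=O_p\Big(\frac{N(\alpha)+p}n+\frac{p^3}{n^2\alpha}\Big)=O_p(\rho_n),$$

where we used $p^3=O(n^2\alpha^2)$ and $n\alpha\to\infty$. By (12), with probability tending to one and simultaneously for all $j$,

$$\hat\lambda_j\le8\lambda_j+8\|\hat B-B\|^2=8\lambda_j+O_p(\rho_n).\tag{17}$$

*(iii) The loss.* By (a7) and spline approximation [20], there is a centered spline $T$ within $O(\chi_n^{-r})$, in supremum norm, of a bounded unbiased transformation for $u$. Then $\sup|T|=O(1)$ and $|d|=O(\chi_n^{-r})$. Lemma A.2 and (14) give, uniformly in $k$,

$$\hat\ell_k(u)=O_p(\hat\lambda_{k+1}+\rho_n).\tag{18}$$

Together with (2) and (17), this proves the rate in Theorem 3.2.

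*(iv) The effective dimension.* The number $N(\alpha)$ is the squared Hilbert–Schmidt norm of the contraction $b\mapsto\langle x,b\rangle$. Let $P_J$ be the projection on piecewise polynomials of degree less than $m$ over $J$ equal intervals. It has rank $mJ$, and $\|b-P_Jb\|^2=O(J^{-2m})\|b^{(m)}\|^2$. So the map $b\mapsto\langle x,b-P_Jb\rangle$ has squared Hilbert–Schmidt norm $O(J^{-2m}/\alpha)$. Bounding the first $mJ$ singular values of the contraction by 1 gives

$$N(\alpha)\le mJ+O(J^{-2m}/\alpha).$$

Take $J\asymp\alpha^{-1/(2m+1)}$. Substituting the stated $\alpha$ and $\chi_n$ completes the proof of Theorem 3.2.

*(v) The threshold rule.* Since $\hat\lambda_{\hat k+1}\le t_n$, (18) gives $\hat\ell_{\hat k}(u)=O_p(t_n)$. Part (i) of Theorem 4.1 follows from (17).

Under (a1), $\lambda_{K+1}=0$, so $\hat k\le K$ with probability tending to one. Conversely, $K-\hat k\le\sum_j\hat\ell_{\hat k}(u_j)=o_p(1)$. This proves part (ii).

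Under the condition in part (iii), truncating the Chebyshev series of the conditional density after $j$ terms leaves a uniform error $O(e^{-cj})$ for some $c>0$. Since the marginal density is bounded below, this approximates $A^*$ within $O(e^{-cj})$ by an operator of rank at most $j$. Thus $\lambda_{j+1}\le\sigma_{j+1}=O(e^{-2cj})$. Since $t_n\ge1/n$ for large $n$, part (iii) follows from part (i). □
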